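# On listing maximal tricliques in tripartite hypergraphs in almost output-linear time, up to a subexponential factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concepts of a binary relation are the fixpoints of a closure operator, and can therefore be listed at polynomial cost per concept. Triadic concepts, i.e. maximal tricliques of tripartite hypergraphs, admit no such operator in general. For a context with $N$ triconcepts and at most $s$ elements in each dimension, the best published bound known to us is $N^2s^{O(1)}$. We give a deterministic algorithm that lists all triconcepts in time $N^{1+o(1)}2^{s^{o(1)}}$, where both $o(1)$ terms tend to zero as $s$ grows. This is $N^{1+o(1)}$ whenever $\log N\ge 2^{(\log s)^{0.9}}$. The algorithm may use exponential memory, and we do not obtain polynomial delay. The main tool is a theorem on set systems. For a suitable $R=s^{o(1)}$ and any family $\mathcal L$ of subsets of an $s$-element set, only $|\mathcal L|^{1+o(1)}s^{O(1)}$ sets are intersections of $R$ sets all of whose proper subintersections belong to $\mathcal L$.

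## 1. Introduction

Closure operators supply Formal Concept Analysis with its algorithms as well as its definitions. In the dyadic case, Next Closure passes from one concept to the next in polynomial time (Ganter and Wille, 1999). The same principle works for strongly accessible set systems (Boley et al., 2010). The total time is thus linear in the number of patterns, up to a polynomial factor.

Several algorithms find the triadic concepts of Lehmann and Wille (1995), among them TRIAS (Jäschke et al., 2006), Data-Peeler (Cerf et al., 2009) and TriCons (Trabelsi et al., 2012). Ignatov (2016) showed that the concept forming operator $h$ of TriCons is not monotone, and that in general no closure operator on all trisets has the triconcepts as its fixpoints. The obstruction is a *switching generator*, the intersection of two triconcepts. He counted $4^s-3^s$ of them in a context with $3^s$ triconcepts, and left open whether listing algorithms can profit from this analysis.

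The question behind these attempts is whether the third dimension forces the work to grow faster than the output. Let $N$ be the number of triconcepts and let $s$ bound the size of each dimension. General methods for hypergraph transversals give time $N^2s^{O(1)}$ (Eiter et al., 2003). We prove that the exponent of $N$ can be brought down to $1+o(1)$ if a subexponential factor in $s$ is allowed. Namely, all triconcepts can be listed deterministically in time

$$N^{1+O((\log s)^{-1/9})}\cdot \exp\exp\big(O((\log s)^{8/9})\big).$$

The second factor is superpolynomial but equals $2^{s^{o(1)}}$. Hence the time is $N^{1+o(1)}$ as soon as $\log N\ge 2^{(\log s)^{0.9}}$, and in particular when $N\ge 2^{s^\gamma}$ for a fixed $\gamma>0$. For contexts with very few triconcepts the quadratic bound remains better.

We use a property of $h$ that survives the failure of monotonicity. When conditions are deleted, the extents produced by $h$ behave well under intersection. An extent is therefore the intersection of many extents of smaller contexts, and all the partial intersections are such extents too. Most of our work goes into showing that sets with this property are few and can be found quickly.

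Section 2 fixes notation. Section 3 represents extents as intersections and shows the limits of this representation. Section 4 contains the main theorems. Section 5 reviews related work, and Section 6 concludes.

## 2. Triadic contexts and their closed patterns

Logarithms are binary, $[R]=\{1,\dots,R\}$, and $\triangle$ denotes symmetric difference. All constants hidden in $O(\cdot)$ are absolute.

### 2.1. Triconcepts

A *triadic context* is a quadruple $\mathbb K=(G,M,B,I)$ of objects, attributes, conditions and a relation $I\subseteq G\times M\times B$. Throughout, $s\ge2$ is an upper bound on $|G|$, $|M|$ and $|B|$. A triple $(X,Y,Z)$ with $X\times Y\times Z\subseteq I$ is a *triset*. Put

$$(Y\times Z)^{(1)}=\{g\in G\mid \{g\}\times Y\times Z\subseteq I\},$$

and define $(X\times Z)^{(2)}\subseteq M$ and $(X\times Y)^{(3)}\subseteq B$ likewise.

**Definition 1** (Lehmann and Wille, 1995). A triple $(X,Y,Z)$ is a *triconcept* if $X=(Y\times Z)^{(1)}$, $Y=(X\times Z)^{(2)}$ and $Z=(X\times Y)^{(3)}$. Its components, which may be empty, are its *extent*, *intent* and *modus*.

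Triconcepts are the trisets that are maximal under componentwise inclusion. Their complements in $G\sqcup M\sqcup B$ are the minimal transversals of the hypergraph of triples outside $I$. We write $\mathfrak T(\mathbb K)$ for the set of triconcepts and $N$ for its size.

### 2.2. The concept forming operator

**Definition 2** (Trabelsi et al., 2012). For a triset $(X,Y,Z)$, let $h(X,Y,Z)=(X^*,Y^*,Z^*)$, where

$$X^*=(Y\times Z)^{(1)},\qquad Y^*=(X^*\times Z)^{(2)},\qquad Z^*=(X^*\times Y^*)^{(3)}.$$

Each step enlarges one component as far as possible, and later steps cannot make that component extendable again. So $h(X,Y,Z)$ is a triconcept containing $(X,Y,Z)$ componentwise.

## 3. Extents as intersections

### 3.1. Deleting conditions

For $S\subseteq B$, let $\mathbb K_S$ be the restriction of $\mathbb K$ to the conditions in $S$.

**Proposition 1.** *Let $S\subseteq B$.*

1. *If $(X,Y,Z)\in\mathfrak T(\mathbb K_S)$, then its* lift *$(X,Y,(X\times Y)^{(3)})$, computed in $\mathbb K$, is a triconcept of $\mathbb K$. Distinct triconcepts of $\mathbb K_S$ have distinct lifts.*
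2. *If $(X,Y,Z)\in\mathfrak T(\mathbb K)$, then $\mathbb K_S$ has a triconcept with extent $(Y\times(Z\cap S))^{(1)}$ and modus $Z\cap S$.*

**Proof.** 1. Apply $h$ in $\mathbb K$. Its first two steps change nothing. The lift determines $Z$, since $Z=(X\times Y)^{(3)}\cap S$.

2. Apply $h$ in $\mathbb K_S$ to $(X,Y,Z\cap S)$. The extent is as stated. The result contains $X$ and $Y$, so its modus lies between $Z\cap S$ and $(X\times Y)^{(3)}\cap S=Z\cap S$. $\square$

### 3.2. Meets of a set system

**Definition 3.** Let $\mathcal L\subseteq 2^G$ and $R\ge2$. A set $X$ is an *$R$-fold meet* of $\mathcal L$ if $X=A_1\cap\dots\cap A_R$, where $\bigcap_{c\in W}A_c\in\mathcal L$ for every non-empty proper subset $W$ of $[R]$. The sets $A_c$ need not be distinct.

Given the $A_c$, put

$$F(g)=\{c\in[R]\mid g\notin A_c\},\qquad J_U=\{g\in G\mid F(g)\subseteq U\}. \tag{1}$$

Then $J_U=\bigcap_{c\notin U}A_c$. Thus $X$ is an $R$-fold meet exactly when, for some map $F\colon G\to2^{[R]}$, we have $X=J_\emptyset$ and $J_U\in\mathcal L$ for all non-empty proper $U\subset[R]$.

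Let $S=S_0\sqcup\Gamma\subseteq B$ with $|\Gamma|=R$. For $Z_0\subseteq S_0$, define

$$\mathcal L(Z_0)=\{X\mid (X,Y,Z)\in\mathfrak T(\mathbb K_{S_0\cup W})\text{ for some }W\subsetneq\Gamma,\ Y,\ Z\text{ with }Z\cap S_0=Z_0\}. \tag{2}$$

**Proposition 2.** *If $(X,Y,Z)\in\mathfrak T(\mathbb K_S)$, then $X$ is an $R$-fold meet of $\mathcal L(Z\cap S_0)$.*

**Proof.** For $c\in\Gamma$ put $A_c=(Y\times(Z\cap(S_0\cup\{c\})))^{(1)}$. For non-empty $W\subseteq\Gamma$,

$$\bigcap_{c\in W}A_c=\big(Y\times(Z\cap(S_0\cup W))\big)^{(1)}.$$

If $W=\Gamma$, this is $X$. Otherwise it belongs to $\mathcal L(Z\cap S_0)$, by Proposition 1(2) applied to $\mathbb K_S$. $\square$

The case $R=2$ amounts to intersecting pairs, as one does to form switching generators. This may square the number of sets.

**Example 1.** Let $G=G'\sqcup G''$ with $|G'|=|G''|=n$, and let $\mathcal L$ consist of the sets containing $G'$ or $G''$. Then $|\mathcal L|<2^{n+1}$, while all $4^n$ subsets of $G$ are 2-fold meets.

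Some excess remains for every $R$.

**Proposition 3.** *Let $R\ge2$ and $T=\lceil\log R\rceil+1$. Let $q\ge R$ be a prime and $r\ge64TR$ an integer. Some family $\mathcal L$ on $rq^2$ points has at least $q^{2r}\ge|\mathcal L|^{1+1/(64T)}$ distinct $R$-fold meets.*

**Proof.** Form a random set $Q\subseteq[R]$ by choosing $t\in[T]$ uniformly and then taking each element with probability $2^{-t}$. Fix a non-empty $U\subseteq[R]$. For the value $t$ with $2^{t-1}\le|U|<2^t$, the probability that $|U\cap Q|=1$ is at least $1/8$. Overall it is at least $1/(8T)$.

Take independent copies $Q_1,\dots,Q_r$. By Chernoff's bound, fewer than $r/(16T)$ of them meet $U$ in exactly one element with probability at most $e^{-r/(64T)}<2^{-R}$. Fix a choice for which this happens for no non-empty $U$.

Let $G=[r]\times\mathbb F_q^2$, and assign distinct directions of the plane to the elements of $[R]$. For $x\in(\mathbb F_q^2)^r$ define $F$ as follows:

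- $F(b,x_b)=\emptyset$;
- $F(b,y)=\{c\}$ if $y\neq x_b$ and $y-x_b$ has direction $c\in Q_b$;
- $F(b,y)=[R]$ otherwise.

Let $\mathcal L$ consist of the sets $J_U$, for all $x$ and all non-empty proper $U$. The $q^{2r}$ sets $J_\emptyset$ are distinct $R$-fold meets. If $|U\cap Q_b|=1$, the part of $J_U$ in the $b$-th plane is one of $q$ parallel lines. Hence

$$|\mathcal L|\le2^Rq^{2r-r/(16T)}\le q^{2r(1-1/(64T))},$$

which gives the claim. $\square$

## 4. Listing meets and triconcepts

Let $D\ge2$ be the least integer with $s\le2^{D^9}$, so that $D=\Theta((\log s)^{1/9})$. Put

$$P=D^3,\qquad \rho=2D^3,\qquad k=\rho^{D^4+P},\qquad \Lambda=2^{D^6},\qquad \tau=2^{-D^8},\qquad R=k/\tau^3. \tag{3}$$

Then $\Lambda^P\ge s$, $\log k=O(D^4\log D)$ and $R=2^{O(D^8)}=s^{o(1)}$.

**Theorem 1.** *Let $|G|\le s$, let $\mathcal L\subseteq2^G$ be non-empty, and let $R$ be given by (3). Then $\mathcal L$ has at most $|\mathcal L|^{1+O(1/D)}s^{O(1)}$ distinct $R$-fold meets. A list containing all of them, and possibly other sets, can be computed deterministically in time $|\mathcal L|^{1+O(1/D)}s^{O(R)}$.*

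The exponent cannot be improved beyond $1+\Omega(1/D^8)$. To see this, use Proposition 3 with $q\le2R$ and $r=\lfloor s/q^2\rfloor$, for large $s$.

The proof occupies Sections 4.1–4.4. It describes a meet $J_\emptyset$ with little more than $\log|\mathcal L|$ bits. We scan the objects and pay in full for membership in one set $J_V$. For each $g\in J_V$ we try to infer $F(g)$ from forecasts for the sets $J_U$ with $U\subset V$.

Wrong inferences are rare, but naming their positions would still cost too much. We detect most of them by comparison with an older inference, made over a larger set than $V$. For this reason $V$ shrinks several times during the scan.

From now on $\nu=\lceil\log|\mathcal L|\rceil+D^9$.

### 4.1. Phases and forecasts

**Proposition 4.** *In time $|\mathcal L|s^{O(1)}$ one can split $G$ into possibly empty* phases *$G_1,\dots,G_P$ with the following property. Any two members of $\mathcal L$ that agree on $G_{<i}=G_1\cup\dots\cup G_{i-1}$ differ in $O(\Lambda\nu)$ objects of $G_i$.*

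**Proof.** It is enough to solve the following task. Given $E\subseteq G$, find $E'\subseteq E$ with $|E'|\le|E|/\Lambda$ such that members agreeing on $E'$ differ in $O(\Lambda\nu)$ objects of $E$. Indeed, put $E_P=G$, $E_{i-1}=E_i'$ for $i\ge2$, $E_0=\emptyset$ and $G_i=E_i\setminus E_{i-1}$. The property holds for $i=1$ as well, since $|E_1|\le s/\Lambda^{P-1}\le\Lambda$.

*First step.* We grow a set $T\subseteq E$, starting from $\emptyset$. The *class* of $J\in\mathcal L$ consists of the members that agree with $J$ on $T$. Its *centre* is the set of objects of $E$ lying in more than half of these members. Let $\delta=16\Lambda\nu$. Call $J$ *settled* from the first moment at which $J\cap E$ differs from its centre in at most $\delta$ objects.

Let $\Psi$ be the sum, over unsettled $J$, of the size of the class of $J$. Initially $\Psi\le2^{2\nu}$. While $\Psi>0$, averaging gives an object $g\in E\setminus T$ such that the unsettled members disagreeing with their centres at $g$ contribute at least $\Psi\delta/|E|$. Add $g$ to $T$. The class of each such member is at least halved, so $\Psi$ is multiplied by at most $1-\delta/(2|E|)$. The process therefore ends with

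$$|T|\le1+4\nu|E|/\delta=1+|E|/(4\Lambda).$$

Each $J$ has had at most $s+1$ centres. They depend only on $J\cap T$, and one of them is within distance $\delta$ of $J\cap E$.

*Second step.* Let $\mathcal A$ consist of $E$ and all sets $(J\cap E)\triangle C$, where $C$ is one of the centres of $J$. Put $q=1/(8\Lambda)$ and $\ell=\log(2|\mathcal A|)+1=O(\nu)$. If $T'$ contains each object of $E$ independently with probability $q$, then

$$\sum_{A\in\mathcal A}\Big(2^{|A\cap T'|-\lceil2q|A|\rceil}+2^{\lfloor q|A|/2\rfloor-|A\cap T'|}\Big)$$

has expectation at most $2|\mathcal A|$. This follows from $1+q\le2^{2q}$ and $1-q/2\le2^{-q/2}$. The conditional expectations of the terms are explicit products. Fixing the objects one at a time, we find deterministically a set $T'$ for which the sum is at most $2|\mathcal A|$. Consequently,

$$q|A|/2-\ell\le|A\cap T'|\le2q|A|+\ell\qquad\text{for all }A\in\mathcal A. \tag{4}$$

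If $|E|<2\Lambda(\ell+1)$, the choice $E'=\emptyset$ solves the task. Otherwise take $E'=T\cup T'$, whose size is at most $|E|/(2\Lambda)+\ell+1\le|E|/\Lambda$.

Suppose that $J$ and $J'$ agree on $T\cup T'$. They have the same centres. Choose one, $C$, with $|(J\cap E)\triangle C|\le\delta$. The sets $(J\cap E)\triangle C$ and $(J'\cap E)\triangle C$ coincide on $T'$, so (4) gives $|(J'\cap E)\triangle C|\le4\delta+4\ell/q$. Hence $J$ and $J'$ differ in at most $5\delta+4\ell/q=O(\Lambda\nu)$ objects of $E$. $\square$

Fix these phases, and order $G$ so that earlier phases come first. Also fix an order on $\mathcal L$.

**Definition 4.** Let $J\in\mathcal L$ and $g\in G$. Among the members of $\mathcal L$ that agree with $J$ before $g$, let $p_J(g)$ be the proportion containing $g$.

- The *loss* $\mathrm{loss}_J(g)$ is $-\log p_J(g)$ if $g\in J$, and $-\log(1-p_J(g))$ otherwise.
- The *current forecast* is $\mathrm{Cur}(J)=\{g\mid p_J(g)\ge\tau\}$.
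- The *old forecast* $\mathrm{Old}(J)$ is the set that coincides, on each $G_i$, with the first member of $\mathcal L$ agreeing with $J$ on $G_{<i}$.

The losses telescope, so

$$\sum_{g\in G}\mathrm{loss}_J(g)=\log|\mathcal L|\le\nu. \tag{5}$$

An object of $J\setminus\mathrm{Cur}(J)$ has loss above $D^8$, and an object of $\mathrm{Cur}(J)\setminus J$ has loss at least $\tau$. Together with Proposition 4, this yields

$$|J\setminus\mathrm{Cur}(J)|\le\nu/D^8,\qquad|\mathrm{Cur}(J)\setminus J|\le\nu/\tau,\qquad|(\mathrm{Old}(J)\triangle J)\cap G_i|=O(\Lambda\nu). \tag{6}$$

Store $\mathcal L$ in a binary trie, recording at each node the number of members below it and the first of them. Then $p_J(g)$ can be read off in time $s^{O(1)}$ from the part of $J$ before $g$. Likewise, $\mathrm{Old}(J)\cap G_i$ can be read off from $J\cap G_{<i}$.

### 4.2. Labels and their decoding

Let $V\subset[R]$ have size $\rho^t$ with $t\ge1$. Let $\mathcal U(V)$ be the family of sets obtained by deleting exactly $|V|/(2D)$ elements from $V$. These sets are non-empty.

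**Definition 5.** A *label over $V$* is either a subset of $V$ with at most $D$ elements, or the symbol $\infty$, which by convention is contained in no set. The *pattern* of a label $a$ is $\{U\in\mathcal U(V)\mid a\subseteq U\}$. For $\mathcal H\subseteq\mathcal U(V)$, let $\mathrm{dec}_V(\mathcal H)$ be the label whose pattern has the smallest symmetric difference with $\mathcal H$, ties being broken by a fixed rule.

**Proposition 5.** *Let $a$ be a label over $V$, and suppose that $b=\mathrm{dec}_V(\mathcal H)\ne a$. Then at least a fraction $1/(8D)$ of the sets $U\in\mathcal U(V)$ satisfy one of the following:*

1. *$a\subseteq U$, $b\not\subseteq U$ and $U\notin\mathcal H$;*
2. *$a\not\subseteq U$, $b\subseteq U$ and $U\in\mathcal H$.*

**Proof.** We first show that distinct labels have patterns differing on at least a fraction $1/(4D)$ of $\mathcal U(V)$. A random $U$ omits a given element with probability $1/(2D)$. So it contains a given label other than $\infty$ with probability at least $1/2$. This covers the case in which one of the labels is $\infty$.

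Otherwise some element $c$ lies in exactly one of the two labels. It is omitted with probability $1/(2D)$. Given this, each other element is omitted with probability at most $1/(2D)$, so $U$ contains the other label with probability at least $1/2$.

Finally, the pattern of $b$ is at least as close to $\mathcal H$ as that of $a$. Hence $\mathcal H$ sides with $b$ on at least half of the sets on which the patterns differ. $\square$

### 4.3. The search tree

A *chain* is a sequence $[R]\supset V_0\supset V_1\supset\dots\supset V_P$ with $|V_i|=\rho^{j+P-i}$ for some $j\in[D^4]$. In particular $|V_0|\le k$. A *random chain* is obtained by choosing $j$ uniformly and then a chain with these sizes uniformly.

Fix an $R$-fold meet, with $F$ and $J_U$ as in (1), and a chain. For $g\in G_i$ define two estimates of $F(g)$:

$$\begin{aligned}
\mathrm{cur}(g)&=\mathrm{dec}_{V_i}\{U\in\mathcal U(V_i)\mid g\in\mathrm{Cur}(J_U)\},\\
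\mathrm{old}(g)&=\mathrm{dec}_{V_{i-1}}\{U\in\mathcal U(V_{i-1})\mid g\in\mathrm{Old}(J_U)\}.
\end{aligned} \tag{7}$$

Note that $\mathrm{old}(g)$ depends on the chain only through $V_{i-1}$. Call $g$ *confirmed* if $\mathrm{cur}(g)=\mathrm{old}(g)\neq\infty$. Put $\alpha(g)=2^{-D^9}$ if $g$ is confirmed, and $\alpha(g)=\Lambda^{-2}$ otherwise.

We now attach to the chain a weighted tree that does not depend on the meet. A node is a map $f$ on an initial segment of $G$ that assigns a label over $V_i$ to each object of phase $G_i$ in the segment. The root is the empty map.

Let $g\in G_i$ be the first object not labelled by $f$. Treat $\{g'\mid f(g')\subseteq U\}$ as the known part of $J_U$:

- on all objects before $g$, for $U\in\mathcal U(V_i)\cup\{V_i\}$;
- on $G_{<i}$, for $U\in\mathcal U(V_{i-1})$.

If one of these parts does not occur in the trie, the node has no children. Otherwise the parts suffice to evaluate $p=p_{J_{V_i}}(g)$, both estimates (7), and $\alpha=\alpha(g)$. The children extend $f$ by a label for $g$, with edge weights

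$$\begin{cases}
1-p,& f(g)=\infty,\\
p\,\big(1-\alpha+\alpha(k+1)^{-D}\big),& f(g)=\mathrm{cur}(g)\neq\infty,\\
p\,\alpha\,(k+1)^{-D},&\text{otherwise.}
\end{cases} \tag{8}$$

There are at most $(k+1)^D$ labels other than $\infty$, so these weights sum to at most one. The *weight* of a node is the product of the edge weights above it. Hence the node weights at each depth sum to at most one. A node labelling all of $G$ *represents* the set $\{g\mid f(g)=\emptyset\}$.

Call the chain *regular* for $F$ if every set $F(g)$ contained in $V_0$ has at most $D$ elements. For a regular chain, label $g\in G_i$ by $F(g)$ if $F(g)\subseteq V_i$, and by $\infty$ otherwise. This label is contained in a set $U\subseteq V_i$ exactly when $g\in J_U$. Since the $V_i$ decrease, all the known parts used along this labelling are correct. It therefore defines a path in the tree, the *true path*, whose last node represents $J_\emptyset$.

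### 4.4. The weight of the true path

For a regular chain, let $\kappa$ be minus the logarithm of the weight of the last node of the true path. For an irregular chain put $\kappa=0$.

**Proposition 6.** *For every $R$-fold meet, a random chain is irregular with probability at most $2^{-2D^9}$, and $\mathbb E\kappa\le(1+c_0/D)\nu$ for an absolute constant $c_0$.*

**Proof.** A set with more than $D$ elements lies in $V_0$ with probability at most $(k/R)^D=2^{-3D^9}$. A union bound over $G$ proves the first claim.

Call $g\in G_i$ *active* if $g\in J_{V_i}$. For a regular chain, define three counts:

- $w_{\rm old}$ counts the active objects with $\mathrm{old}(g)\ne F(g)$;
- $w_{\rm cur}$ counts the active objects with $\mathrm{cur}(g)\ne F(g)$;
- $w_{\rm both}$ counts the confirmed active objects with $\mathrm{cur}(g)\ne F(g)$.

For an irregular chain let all three be zero. We claim that

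$$\kappa\le\sum_{i=1}^P\sum_{g\in G_i}\mathrm{loss}_{J_{V_i}}(g)+2+2\Lambda^{-2}w_{\rm old}+O(D^6)\,w_{\rm cur}+D^9w_{\rm both}. \tag{9}$$

The factors $p$ and $1-p$ in (8) give the double sum. An active object with $\mathrm{cur}(g)=F(g)$ adds at most $-\log(1-\alpha)\le2\alpha$. The confirmed objects of this kind add at most $2s2^{-D^9}\le2$ in total, and the unconfirmed ones are counted by $w_{\rm old}$. An active object with $\mathrm{cur}(g)\neq F(g)$ adds $\log(1/\alpha)+D\log(k+1)$. This is $O(D^6)$, with at most $D^9$ more if it is confirmed. This proves (9).

*Step 1: averaging over sizes.* Let $\varphi_1,\dots,\varphi_P$ be non-negative functions such that $\sum_i\varphi_i(V)\le b$ for every $V$ of size $\rho^t$, $1\le t\le D^4+P$. Write $\bar\varphi_i(t)$ for the mean of $\varphi_i$ over the sets of size $\rho^t$. Given $j$, each $V_i$ is uniform among the sets of its size. Thus

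$$\mathbb E\sum_i\varphi_i(V_i)=\frac1{D^4}\sum_i\sum_{j=1}^{D^4}\bar\varphi_i(j+P-i)\le\frac1{D^4}\sum_{t=1}^{D^4+P}\sum_i\bar\varphi_i(t)\le\Big(1+\frac1D\Big)b. \tag{10}$$

By (5), the double sum in (9) has expectation at most $(1+1/D)\nu$.

*Step 2: old estimates.* Let $g\in G_i$ be counted by $w_{\rm old}$. Proposition 5, applied over $V_{i-1}$ with $a=F(g)$, shows that $g\in\mathrm{Old}(J_U)\triangle J_U$ for at least a fraction $1/(8D)$ of the sets $U\in\mathcal U(V_{i-1})$. By (6), each phase contains $O(D\Lambda\nu)$ such objects. Hence

$$w_{\rm old}=O(D^4\Lambda\nu). \tag{11}$$

*Step 3: current estimates.* After choosing the chain, choose $U_i\in\mathcal U(V_i)$ uniformly for each $i$. Define the *misses* and the *false alarms* of phase $i$ by

$$\mathrm{Mi}_i=(G_i\cap J_{U_i})\setminus\mathrm{Cur}(J_{U_i}),\qquad \mathrm{Fa}_i=\big(G_i\cap J_{V_i}\cap\mathrm{Cur}(J_{U_i})\big)\setminus J_{U_i}.$$

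Apply (10) with $\varphi_i(V)$ equal to the mean of $|(G_i\cap J_U)\setminus\mathrm{Cur}(J_U)|$ over $U\in\mathcal U(V)$. By (6),

$$\mathbb E\sum_i|\mathrm{Mi}_i|\le2\nu/D^8. \tag{12}$$

For the false alarms, condition on $j$ and $U_i$. This fixes the set $\mathrm{Cur}(J_{U_i})\setminus J_{U_i}$, which has at most $\nu/\tau$ objects. For each such object $g$, the set $F(g)$ has an element outside $U_i$. The set $V_i$ is a uniform superset of $U_i$ of its given size, so it contains that element with probability at most $k/R=\tau^3$. Therefore

$$\mathbb E\sum_i|\mathrm{Fa}_i|\le P\tau^2\nu. \tag{13}$$

Fix a chain and an object $g\in G_i$ counted by $w_{\rm cur}$. Apply Proposition 5 with $a=F(g)$ and $b=\mathrm{cur}(g)$. With probability at least $1/(8D)$ over $U_i$, one of its two alternatives holds. The first means that $g\in\mathrm{Mi}_i$ and $\mathrm{cur}(g)\not\subseteq U_i$. The second implies $g\in\mathrm{Fa}_i$. So

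$$\mathbb E\,w_{\rm cur}\le8D\big(2\nu/D^8+P\tau^2\nu\big)=O(\nu/D^7). \tag{14}$$

*Step 4: wrong estimates that are confirmed.* If $g\in G_i$ is counted by $w_{\rm both}$, then in addition $\mathrm{old}(g)=\mathrm{cur}(g)\subseteq V_i$. The first alternative now places $g$ in

$$\mathrm{Mi}_i'=\{g\in\mathrm{Mi}_i\mid\mathrm{old}(g)\not\subseteq U_i,\ \mathrm{old}(g)\subseteq V_i\}.$$

To bound this set, condition on $j$, $V_{i-1}$ and $U_i$. This fixes $\mathrm{Mi}_i$ and all the labels $\mathrm{old}(g)$ for $g\in G_i$. The set $V_i$ is still uniform among the sets of its size between $U_i$ and $V_{i-1}$. It contains a given element of $V_{i-1}\setminus U_i$ with probability at most $|V_i|/|V_{i-1}|=1/\rho$. Hence $\mathbb E|\mathrm{Mi}_i'|\le\mathbb E|\mathrm{Mi}_i|/\rho$. As in Step 3,

$$\mathbb E\,w_{\rm both}\le8D\Big(\frac{2\nu}{\rho D^8}+P\tau^2\nu\Big)=O(\nu/D^{10}). \tag{15}$$

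The sets $\mathrm{Mi}_i$, $\mathrm{Mi}_i'$ and $\mathrm{Fa}_i$ are defined for all chains, so none of these estimates conditions on regularity.

Substituting Step 1, (11), (14) and (15) into (9), we obtain

$$\mathbb E\kappa\le(1+1/D)\nu+2+O(D^4\nu/\Lambda)+O(\nu/D)=(1+O(1/D))\nu.\qquad\square$$

**Proof of Theorem 1.** Put $\beta=\lceil(1+1/D)(1+c_0/D)\nu\rceil$. Since $D^9=O(\log s)$, we have $2^\beta=|\mathcal L|^{1+O(1/D)}s^{O(1)}$. Call a node *heavy* if its weight is at least $2^{-\beta}$. Each tree has at most $2^\beta$ heavy nodes at each depth, and all ancestors of a heavy node are heavy.

Fix an $R$-fold meet. By Proposition 6 and Markov's inequality, a random chain is regular and has $\kappa\le\beta$ with probability at least

$$\frac1{D+1}-2^{-2D^9}\ge\frac1{2D}.$$

For every such chain, the meet is represented by a heavy node of depth $|G|$. Double counting shows that there are at most $2D\cdot2^\beta$ meets.

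To compute the list, build the phases and the trie. For every chain, traverse the heavy nodes of its tree depth first, and record the sets represented at depth $|G|$. There are at most $2^{R(P+1)}=s^{O(R)}$ chains. The children of a node and their rational weights can be computed in time $2^k(k+1)^{O(D)}s^{O(1)}=s^{O(R)}$. This gives the stated bound. $\square$

### 4.5. Listing triconcepts

**Theorem 2.** *There is a deterministic algorithm that lists, without repetition, the triconcepts of any triadic context with at most $s$ elements in each dimension. For every $t\le N$, it outputs the first $t$ of them within time*

$$t^{1+O(1/D)}s^{O(R)}\le t^{1+O((\log s)^{-1/9})}\exp\exp\big(O((\log s)^{8/9})\big).$$

*It halts within the same bound for $t=N$. Its memory use may be as large as its running time.*

**Proof.** Order $B$. Let $\mathcal S$ consist of the sets formed by an initial segment of $B$ together with at most $R-1$ further conditions. Then $B\in\mathcal S$ and $|\mathcal S|\le(s+1)^R$.

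We compute the tables $\mathfrak T(\mathbb K_S)$ for $S\in\mathcal S$, in order of increasing $|S|$. Whenever we find a triconcept of a subcontext, we output its lift unless that lift has been output before. A trie makes this test polynomial in $s$.

Suppose first that $|S|<R$. For each $Z\subseteq S$, run Next Closure on the dyadic context in which $g$ has attribute $m$ if $\{g\}\times\{m\}\times Z\subseteq I$. It has polynomial delay (Ganter and Wille, 1999). Each of its concepts $(X,Y)$ gives a triconcept $(X,Y,Z)$ of $\mathbb K_Z$, whose lift is handled as above. Every triconcept of $\mathbb K_S$ arises in this way, and we retain these by checking Definition 1.

Suppose now that $|S|\ge R$. Let $\Gamma$ consist of the last $R$ conditions of $S$. Then $S_0=S\setminus\Gamma$ is an initial segment. So every set $S_0\cup W$ with $W\subsetneq\Gamma$ lies in $\mathcal S$, and its table is known. Sort these tables to form the non-empty families $\mathcal L(Z_0)$ of (2), and apply Theorem 1 to each family.

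For every set $X$ obtained from $\mathcal L(Z_0)$ and every $Z_1\subseteq\Gamma$, put $Z=Z_0\cup Z_1$. Retain $(X,(X\times Z)^{(2)},Z)$ if it is a triconcept of $\mathbb K_S$, discarding duplicates. By Proposition 2, the resulting table is complete. The last table is $\mathfrak T(\mathbb K)$, so the algorithm is correct.

Consider a moment at which fewer than $t$ triconcepts have been output. By Proposition 1(1), every finished table has fewer than $t$ entries, and every run of Next Closure has produced at most $t$ concepts. For each $S$ with $|S|\ge R$ that has been started, therefore,

$$\sum_{Z_0}|\mathcal L(Z_0)|\le2^Rt.$$

By Theorem 1, the whole work for this $S$ takes time $(2^Rt)^{1+O(1/D)}s^{O(R)}$. Summing over $\mathcal S$ proves the bound for the $t$-th output. Taking $t=N+1\le2N$ bounds the time to termination. $\square$

**Corollary 1.** *The triconcepts can be listed with delay $N^{o(1)}2^{s^{o(1)}}$, using possibly exponential memory. On contexts with $\log N\ge2^{(\log s)^{0.9}}$, the delay is $N^{o(1)}$ and the total time is $N^{1+o(1)}$. Here $o(1)$ refers to $s\to\infty$.*

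**Proof.** We use the standard buffering argument (see Capelli and Strozecki, 2019). Let $\Theta(t)=\lceil t^{1+\varepsilon}\rceil\Phi$, with $\varepsilon=O(1/D)$ and $\Phi=s^{O(R)}$, bound the time until the $t$-th output or termination. Keep the outputs in a queue, release the $t$-th one at step $\Theta(t)$, and empty the queue on termination. The delay is $O(N^\varepsilon\Phi)$. Finally, $\log\Phi=2^{O((\log s)^{8/9})}$, which is $s^{o(1)}$ and also $o(2^{(\log s)^{0.9}})$. $\square$

## 5. Related work

TRIAS (Jäschke et al., 2006) nests two dyadic closure computations, and Data-Peeler (Cerf et al., 2009) branches on single elements of an $n$-ary relation. The operator $h$ is due to Trabelsi et al. (2012). Our starting point is the study of this operator, and of intersections of triconcepts, by Ignatov (2016). Theorem 2 is consistent with his impossibility theorem, since it uses no closure operator on trisets.

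The strongest earlier guarantees that we know come from hypergraph dualization. For edges of bounded size, minimal transversals can be listed in incremental polynomial time (Eiter and Gottlob, 1995). The algorithm of Eiter et al. (2003) solves polynomially many subproblems per solution, each with at most $N$ solutions. For edges of size three these are graph problems, which have polynomial delay (Tsukiyama et al., 1977). This gives the bound $N^2s^{O(1)}$. Building solutions over growing initial segments goes back to Tsukiyama et al. and to Lawler et al. (1980). We follow that scheme, but combine $2^R-1$ smaller tables at each step.

Kobayashi et al. (2026) ruled out output-polynomial dualization of general hypergraphs under the Exponential Time Hypothesis. Building on their reduction and on Schirneck (2026), Mary (2026) showed that the Strong Exponential Time Hypothesis excludes every output exponent below two for edges of size at most four. His instances have polynomially many vertices in the number of Boolean variables, so a factor $2^{s^{o(1)}}$ would not evade his argument. Allowing this factor therefore does not by itself make exponent one attainable. Mary leaves edges of size three open. Theorem 2 determines the exponent in the tripartite case, when this factor is allowed.

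Theorem 1 has the flavour of bounds on the number of Apriori candidates (Geerts et al., 2005), but we know of no earlier statement of it. Its ingredients have familiar sources. Forecasting from the consistent members of a family underlies the halving algorithm (see Littlestone, 1988). Grouping sets by sampled coordinates is the hashing of Indyk and Motwani (1998), and the second step of Proposition 4 uses the derandomisation method of Raghavan (1988). Proposition 5 is a distance property of the kind used for superimposed codes (Kautz and Singleton, 1964). Proposition 3 combines the isolation idea of Valiant and Vazirani (1986) with lines over a finite field, which resemble the polynomial labels of Kobayashi et al.

## 6. Conclusion

Although triconcepts are not the fixpoints of a closure operator on trisets, they can be listed in time $N^{1+o(1)}2^{s^{o(1)}}$. Pairwise intersections of known extents may be quadratically many. Requiring all proper subintersections of $R=s^{o(1)}$ sets to be known reduces the candidates to an almost linear number.

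The result is asymptotic, and the parameters (3) are far too large for practical use. We do not know whether the factor $2^{s^{o(1)}}$ can be made polynomial, or whether the tables can be avoided. The proof also stops at three dimensions. Proposition 2 controls the extent and the modus, and only in the triadic case do these two components determine the concept.
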